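# Backtracking New Q-Newton's method: which root does it find?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how likely Backtracking New Q-Newton's method is to find a given root of a polynomial, when it starts at a random point of a large disc. We answer this, as the degree $n$ tends to infinity, for polynomials whose roots are the Fejér points of a positively curved analytic curve. The answer depends on the regularisation exponent $\tau$. If $\tau<1$, the basins have asymptotically the densities of the Voronoi cells of the roots, so roots are found according to curvature. If $\tau>1$, all roots are asymptotically equally likely, as for Newton's flow. At $\tau=1$ a family of intermediate laws appears. For much more general polynomials, the same transition decides where an orbit first comes near the convex hull of the roots.

## 1. Introduction

Let $P$ be a polynomial of degree $n$ in one complex variable, and let $f=|P|^2/2:\mathbb R^2\to\mathbb R$. The roots of $P$ are the minima of $f$. They can be sought with Backtracking New Q-Newton's method (BNQN), which Truong [7] obtained by adding Armijo's line search to the algorithm of [8]. The method shifts the Hessian by a multiple of $\|\nabla f\|^\tau$ and reverses the signs of its negative eigenvalues. Its parameters $\tau,\delta_0,\delta_1,\delta_2,\kappa,\gamma_0$ are recalled in Section 2.

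The **basin** of a root is the set of initial points whose orbits converge to it. The **density** of a set $E\subset\mathbb C$ is the limit, as $R\to\infty$, of the proportion of the disc $\{|z|<R\}$ that $E$ occupies. We write $\underline d(E)$ and $\overline d(E)$ for the lower and upper limits. Question 1 in [7] asks, among other things, whether the union of the basins has density 1. For polynomials and randomly chosen parameters it does, by a theorem of Fornæss, Hu and Truong [2].

We ask how this density is **shared among the roots**.

For the standard Newton's method, Hubbard, Schleicher and Sutherland [5] showed that each basin reaches infinity through channels of definite width. For BNQN, Fornæss, Hu, Truong and Watanabe [3] proved that in degree 2 the basins are half planes. In higher degree they compared the basins experimentally with those of Newton's flow and with the Voronoi diagram of the roots [4]. We know of no theorem establishing either resemblance beyond degree 2.

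The two comparisons predict different answers.

- Newton's flow $\dot z=-P/P'$ preserves $\arg P$. If the roots are simple, each of its basins has density $1/n$.
- The density of a Voronoi cell is $1/(2\pi)$ times the exterior angle of the convex hull of the roots at the given root. It is 0 if the root is not a vertex.

We show that each prediction holds in its own range of $\tau$.

**The polynomials.** Let $\Gamma$ be a real analytic Jordan curve of positive curvature. Let $\Psi(\omega)=c\omega+c_0+O(1/\omega)$, with $c>0$, map $\{|\omega|>1\}$ conformally onto the exterior of $\Gamma$. Fix $\ell>0$ and put
$$
\varphi_j=\frac{2\pi j}n,\qquad z_j^*=\Psi(e^{i\varphi_j}),\qquad P_n(z)=\Big(\frac{e^\ell}{c}\Big)^n\prod_{j=1}^n(z-z_j^*).
$$
The $z_j^*$ are the classical Fejér points of $\Gamma$. If $c>1$, the choice $\ell=\log c$ makes $P_n$ monic.

**The intermediate laws.** For $\omega=e^{t+i\varphi}$ with $t\ge0$, put
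$$V=\omega\Psi'(\omega),\qquad p=1+\omega\Psi''(\omega)/\Psi'(\omega).$$
The curvature of $\Gamma$ is $\operatorname{Re}p/|V|$, so $\operatorname{Re}p$ has a positive lower bound by the minimum principle. For $D\ge0$, consider
$$
\frac{d\varphi}{dt}=v_D(t,\varphi):=-\frac{\operatorname{Im}p}{\operatorname{Re}p+D|V|}.\tag{1}
$$
Let $\theta_D(t,\varphi)$ be the limit at $+\infty$ of the solution through $(t,\varphi)$, and let $m_D(\varphi)=\partial_\varphi\theta_D(0,\varphi)$.

**Theorem 1.1.** *Fix the parameters of BNQN, and let $B_j$ be the basin of $z_j^*$ for $P_n$. Define $\nu_j$ as follows.*

*1) If $0<\tau<1$, then $\nu_j$ is the density of the Voronoi cell of $z_j^*$.*

*2) If $\tau=1$ and $\delta_0\ge\kappa$, then $\nu_j=m_{\delta_0}(\varphi_j)/n$.*

*3) If $\tau>1$, then $\nu_j=1/n$.*

*In each case, as $n\to\infty$,*
$$\underline d(B_j)\ge(1-o(1))\,\nu_j\quad\text{uniformly in } j.$$
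*Moreover, uniformly in $I\subset\{1,\dots,n\}$, both the lower and the upper density of $\bigcup_{j\in I}B_j$ equal $\sum_{j\in I}\nu_j+o(1)$.*

The theorem concerns the discrete algorithm with its line search. The parameters need not be random, and $\gamma_0$ need not be small.

Our second theorem makes no assumption on the fine spacing of the roots. It follows an orbit until it comes near a convex set $K$ containing them. The **curvature measure** of $K$ is the law of the point of $K$ maximising $\operatorname{Re}(e^{-i\theta}z)$, where $\theta$ is a uniformly distributed angle.

**Theorem 1.2.** *Let $K$ be compact and convex, and not a point. Let $P_n$ be any polynomials of degree $n$ with all roots in $K$, such that $\frac1n\log|P_n|\to U>0$ locally uniformly on $\mathbb C\setminus K$.*

*If $\tau<1$, assume that the level curves of $U$ have positive curvature, and put $\theta=\arg\nabla U$. If $\tau>1$, let $\theta$ be the harmonic conjugate of $U$, modulo $2\pi$, with $\theta-\arg z\to0$ at infinity. Fix $\eta>0$. For an initial point $z_0$ with $\operatorname{dist}(z_0,K)>\eta$, let $X$ be the first iterate within distance $\eta$ of $K$.*

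*1) As $n\to\infty$, we have $\operatorname{dist}(X,K)\to\eta$ and $\theta(X)-\theta(z_0)\to0$, uniformly in $z_0$.*

*2) Suppose that $U$ is the Green function of $\mathbb C\setminus K$ plus a constant. Then the curvature assumption holds automatically. Take $z_0$ uniformly in $\{|z|<R\}$, let $n,R\to\infty$, and then let $\eta\to0$. The law of $X$ tends to the curvature measure of $K$ if $\tau<1$, and to harmonic measure from infinity if $\tau>1$.*

The idea behind Theorem 1.2 is classical: the continuous Newton method for $\nabla f=0$ preserves the direction of $\nabla f$ (see Branin [1]). Here that direction is $\arg(P/P')$. When $\tau<1$ the shift is negligible, and BNQN nearly preserves $\arg(P/P')$. When $\tau>1$ the shift dominates, and BNQN nearly preserves $\arg P$.

Theorem 1.1 needs more. For $\tau\le1$, the orbit stops following a flow at distance about $(\log n)/n$ from $\Gamma$. There the Hessian changes signature across thin stripes, and one step can pass over many roots. We control this layer by a one-dimensional dynamical system with poles.

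**Organisation of the paper:** Section 2 recalls the algorithm, and Section 3 proves the theorems. Section 4 gives examples and conclusions. The appendix treats the one-dimensional system.

## 2. The algorithm

Fix distinct real numbers $\delta_0,\delta_1,\delta_2$, an exponent $\tau>0$, and $0<\gamma_0\le1$. Put $\kappa=\frac12\min_{l\ne l'}|\delta_l-\delta_{l'}|$. For a symmetric matrix $A$, write $|A|=(A^2)^{1/2}$.

BNQN is the iteration $z_{k+1}=T(z_k)$. The map $T$ fixes the critical points of $f$. At any other point $z$ it is defined as follows.

1) Take the first $l$ for which all eigenvalues of $A=\nabla^2f(z)+\delta_l\|\nabla f(z)\|^\tau Id$ have modulus at least $\kappa\|\nabla f(z)\|^\tau$. Such an $l$ exists by the pigeonhole principle.

2) Put $w=|A|^{-1}\nabla f(z)$ and $\widehat w=w/\max\{1,\|w\|\}$.

3) Take the first $\gamma$ among $\gamma_0,\gamma_0/3,\gamma_0/9,\dots$ that satisfies Armijo's condition
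$$f(z-\gamma\widehat w)-f(z)\le-\gamma\langle\widehat w,\nabla f(z)\rangle/3,$$
and put $T(z)=z-\gamma\widehat w$.

For functions with compact sublevels, [7] also allows $\widehat w=w$. Everything below holds for both versions. Throughout, $a=\gamma_0/2$.

## 3. Theoretical results

### 3.1. One step in complex notation

We begin with two lemmas valid for every nonconstant polynomial. The first is part 2 of Theorem 1.1 in [7], whose proof works for all $\tau$.

**Lemma 3.1.** *Every orbit is bounded, and its cluster points are zeros of $PP'$.*

*Proof.* The function $f$ decreases along orbits and has compact sublevels. On a compact set without critical points, the eigenvalues of $|A|$ lie between two positive constants. By Taylor's formula, $\gamma$ is bounded below there. So each step from that set lowers $f$ by a fixed amount, and the set is visited only finitely often. ∎

Where $PP'\ne0$, define
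$$
N=\frac P{P'},\qquad L=1-N'=\frac{PP''}{P'^2},\qquad\sigma=|P|^{2\tau-2}|N|^{2-\tau}.
$$
With $l$ the index selected by the algorithm, put $\varepsilon=\delta_l\sigma$ and $b=1+\varepsilon$. Write $w=Nu$.

**Lemma 3.2.** *The test in step 1 is $\min_\pm\big|b\pm|L|\big|\ge\kappa\sigma$. Moreover:*

*1) If $b>|L|$, then*
$$u=\frac{1-i\beta}{2+\varepsilon-\operatorname{Re}N'-\beta\operatorname{Im}N'},\qquad\text{where }\ \beta=\frac{\operatorname{Im}N'}{\varepsilon+\operatorname{Re}N'}.$$

*2) If $\varepsilon,N'\to0$ while $(|\varepsilon|+|N'|)/|\varepsilon+\operatorname{Re}N'|$ stays bounded, then*
$$u=\frac12-\frac{i\operatorname{Im}N'}{2|\varepsilon+\operatorname{Re}N'|}+o(1).$$

*3) If $L$ is bounded and $\sigma$ is large, then $u=|u|(1+O(1/\sigma))$ and $|u|=O(1/\sigma)$.*

*4) If $|L|\le1/2$, then $|u|$ is bounded by a constant depending only on $\delta_0,\delta_1,\delta_2$.*

*5) Suppose that $|N'|\le\mu$ on the segment $[z,z-Nh]$, and that $\mu|h|\le1/2$. Then*
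$$\log P(z-Nh)-\log P(z)=-h+O(\mu|h|^2).$$
*If also $0<\operatorname{Re}h\le0.7$ and $\mu|h|^2/\operatorname{Re}h$ is small enough, then the step $-Nh$ satisfies Armijo's condition.*

*Proof.* We have $\nabla f=|P'|^2N$ and $\|\nabla f\|^\tau=|P'|^2\sigma$. For $\xi\in\mathbb C$,
$$\nabla^2f.(N\xi)=|P'|^2N(\xi+\bar L\bar\xi).$$
Multiplication by $N$ is a similarity. Hence $u=|M|^{-1}(1)$, where $M\xi=b\xi+\bar L\bar\xi$. The eigenvalues of $M$ are $b\pm|L|$, which gives the test.

If $b>|L|$, then $|M|=M$. If $0<b<|L|$, then $|M|\xi=|L|\xi+b\bar L\bar\xi/|L|$. In these two cases we obtain, respectively,
$$
u=\frac{\varepsilon+\overline{N'}}{b^2-|L|^2},\qquad u=\frac{|L|}L\cdot\frac{\varepsilon+N'}{b^2-|L|^2}.
$$
Parts 1 and 2 follow from the identity
$$b^2-|L|^2=(\varepsilon+\operatorname{Re}N')(2+\varepsilon-\operatorname{Re}N')-(\operatorname{Im}N')^2.$$

In part 3, a zero shift fails the test, so $|M|=|\varepsilon|(Id+O(1/\sigma))$ with $|\varepsilon|\asymp\sigma$. In part 4, the eigenvalues of $|M|$ are at least $\max\{\kappa\sigma,\frac12-\sigma\max_l|\delta_l|\}$, which is bounded below.

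For part 5, integrate $(\log P)'=1/N$ along the segment, on which $N$ changes by a factor $1+O(\mu|h|)$. Armijo's condition reads $|P(z-Nh)/P(z)|^2\le1-\frac23\operatorname{Re}h$. It follows from the inequality $e^{-s}\le1-s/2$ for $0\le s\le3/2$. ∎

### 3.2. Proof of Theorem 1.2

By the Gauss–Lucas theorem, all zeros of $P_nP_n'$ lie in $K$. So $X$ exists by Lemma 3.1.

The functions $P_n'/(nP_n)$ converge to $2\partial U/\partial z$, which has no zeros off $K$ by Hurwitz's theorem. Put $V=1/(2\partial U/\partial z)$. Then $nN\to V$ and $nN'\to V'$ locally uniformly. We have $\arg\nabla U=\arg V$, and the level curves of $U$ have curvature $\operatorname{Re}V'/|V|$.

1) Fix a large $R_0$. On $|z|\ge R_0/2$ we have, uniformly in $n$,
$$nN=z(1+O(1/|z|)),\qquad nN'=1+O(1/|z|),\qquad\theta=\arg z+O(1/|z|).$$
For large $n$, comparison with a fixed point where $|P_n|\ge1$ gives $|P_n(z)|\ge|z|^{n/2}$ in this region. Hence $\sigma\le1/(n|z|)$ if $\tau<1$, and $\sigma\ge|z|$ if $\tau>1$. By parts 1 and 3 of Lemma 3.2, whichever $\gamma$ is selected,
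$$T(z)=z\big(1-s(1+O(1/|z|))\big)\quad\text{with }0<s\le C/n.$$
So $|z_k|$ decreases, and one step changes $\arg z_k$ by at most $C(|z_k|-|z_{k+1}|)/|z_k|^2$. Therefore $\theta$ changes by $O(1/R_0)$ before the orbit enters $\{|z|\le R_0\}$.

Now consider the compact set $\{|z|\le R_0,\ \operatorname{dist}(z,K)\ge\eta\}$. If $\tau<1$, then $\sigma$ is exponentially small there, and $u\to\overline{V'}/(2\operatorname{Re}V')$. If $\tau>1$, then $\sigma$ is exponentially large, and $u=|u|(1+o(1))$ with $u\to0$. In both cases the step is $-(\gamma/n)Vu(1+o(1))$. Its length is $O(1/n)$, so the orbit stays in $\{|z|\le R_0\}$ until it reaches $X$, and $\operatorname{dist}(X,K)\to\eta$.

Such a step lowers $U$ by $(\gamma/n)(1+o(1))\operatorname{Re}u$. To first order it changes $\theta$ by $-(\gamma/n)\operatorname{Im}(V'u)$ if $\tau<1$, and by $-(\gamma/n)\operatorname{Im}u$ if $\tau>1$. In both cases the change in $\theta$ is $o(1)$ times the decrease in $U$. Since $U$ is bounded here, these changes sum to $o(1)$. Letting $R_0\to\infty$ proves part 1.

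2) Let $\Psi$ be the exterior conformal map of $K$. At $z=\Psi(\omega)$ we have $V=\omega\Psi'$ and $V'=1+\omega\Psi''/\Psi'$. For convex $K$, the latter has positive real part on $|\omega|>1$ [6, Chapter 2]. This is the curvature assumption.

By part 1, $\theta(X)$ becomes uniformly distributed as $n,R\to\infty$. If $\tau<1$, the point $X$ maximises $\operatorname{Re}(e^{-i\theta(X)}z)$ over the convex region bounded by its level curve. These regions shrink to $K$ as $\eta\to0$, and the maximiser in $K$ is unique for almost every angle. This gives the curvature measure. If $\tau>1$, then $\theta=\arg\omega$. Since $\Psi$ extends continuously to $|\omega|=1$, we get harmonic measure. ∎

### 3.3. Lemmas for Theorem 1.1

We now work in the setting of Theorem 1.1, with $n$ large. We use the coordinates
$$z=\Psi(e^\lambda),\qquad\lambda=t+i\varphi,\qquad\zeta=n\lambda=x+iy,\qquad\rho=ne^{-x}.$$
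The root $z_j^*$ is at $\zeta=2\pi ij$. We have $dz/d\lambda=V$ and $dV/dz=p$. The letter $q$ denotes a constant in $(0,1)$, which may increase from line to line.

Since $p=1+O(\omega^{-2})$, the function $v_D$ and each of its derivatives are $O(e^{-2t})$. By the variational equations, $\theta_D$ is smooth, and $\theta_D-\varphi$ and its derivatives are $O(e^{-2t})$. Moreover,
$$\partial_t\theta_D+v_D\,\partial_\varphi\theta_D=0,\qquad\partial_\varphi\theta_D=\exp\int_t^\infty\partial_\varphi v_D\ \asymp1,\tag{2}$$
where the integral is taken along the solution of (1). The mean of $m_D$ is 1.

For $D=0$, the function $\arg V$ is a first integral of (1). Hence $\theta_0=\arg V$ and $m_0=\operatorname{Re}p$. The tangent to $\Gamma$ has direction $\arg V+\pi/2$. So the polygon of the roots has exterior angle $2\pi m_0(\varphi_j)/n+O(n^{-2})$ at $z_j^*$.

Put $D=0$ if $\tau<1$, and $D=\delta_0\ge\kappa$ if $\tau=1$. In both cases,
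$$\nu_j=(1+o(1))\,m_D(\varphi_j)/n.\tag{3}$$

**Lemma 3.3.** *Fix $C_0>0$. On $x\ge-C_0$ we have*
$$P_n=e^{n\ell}(e^\zeta-1)(1+O(q^n)),$$
$$N=\frac Vn(1-e^{-\zeta})(1+O(q^n)),\qquad N'=\frac pn(1-e^{-\zeta})+e^{-\zeta}+O(q^n).$$
*The $\lambda$-derivatives of the error terms are also $O(q^n)$. If in addition $|e^\zeta-1|\ge1/C_0$, then*
$$\sigma\le q^ne^{-(1-\tau)x}\ \text{ for }\tau<1,\qquad\sigma\ge q^{-n}e^{(\tau-1)x}\ \text{ for }\tau>1.$$

*Proof.* Since $\Gamma$ is analytic, $\Psi$ extends univalently across the unit circle. So in the Grunsky expansion
$$\log\frac{\Psi(\omega)-\Psi(\omega')}{c(\omega-\omega')}=\sum_{k,l\ge1}b_{kl}\,\omega^{-k}\omega'^{-l}$$
we have $|b_{kl}|\le Cq^{k+l}$. Sum over the $n$-th roots of unity $\omega'$. Only the terms with $n\mid l$ survive. Hence $P_n=e^{n\ell}(\omega^n-1)e^{g_n}$, where $g_n=O(q^n)$ on a fixed neighbourhood of $\{|\omega|\ge1\}$. Differentiation and Cauchy's estimates give the formulas for $N$ and $N'$.

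Under the last hypothesis, $|P_n|\asymp e^{n\ell+x}$ and $|N|\asymp e^{x/n}/n$. Since $\ell>0$, the bounds on $\sigma$ follow. ∎

The next lemma describes the end of an orbit.

**Lemma 3.4.** *1) For every $\tau$ there is a small $r_0>0$ such that, for large $n$ and all $j$, the set $\{|\zeta-2\pi ij|\le r_0\}$ lies in $B_j$.*

*2) Let $\tau\le1$. There is $\rho_1$ such that, for every $\rho_2>\rho_1$, for large $n$ and all $j$, the set $\{|y-2\pi j|\le\frac12,\ \rho_1\le\rho\le\rho_2\}$ lies in $B_j$.*

*Proof.* Translate $\zeta$ by $2\pi ij$, so that the root is at 0.

1) On a fixed small disc about 0 we have $|L|\le1/2$, $P_n'\ne0$, and $|\zeta|/2\le e^{-n\ell}|P_n|\le2|\zeta|$. By Lemma 3.2(4), a step moves $\zeta$ by at most $C|\zeta|$. Consider the part of this disc where $|P_n|\le2r_0e^{n\ell}$. It contains $\{|\zeta|\le r_0\}$ and lies in $\{|\zeta|\le4r_0\}$. For small $r_0$ it is invariant, because $|P_n|$ decreases. Now apply Lemma 3.1.

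2) Take large constants $x_1$ and $\rho_1$, and consider the strip $|y|\le1/2$, $x\ge x_1$, $\rho\ge\rho_1$. There
$$N'=e^{-\zeta}(1+O(1/\rho)),\qquad\varepsilon=O(1/n)=O(e^{-x}/\rho).$$
So Lemma 3.2(1) applies with $\beta=-\tan y+O(1/\rho)$, and Lemma 3.2(5) shows that $\gamma_0$ is accepted. The increment of $\zeta$ is $-\gamma_0(1-e^{-\zeta})u+O(1/n)$. The denominator of $u$ is real and equals $2+O(e^{-x})$. Therefore
$$
\Delta x=-a+O(e^{-x}+1/\rho),\qquad\Delta y=-a\tan y+O(e^{-x}|y|+1/\rho).
$$
It follows that $\rho_k$ grows geometrically and that $|y_{k+1}|\le(1-a/2)|y_k|+C/\rho_k$. For large $\rho_1$, the orbit remains in the strip until $x<x_1$. The number of steps this takes tends to infinity with $n$. So at that moment $y=o(1)$ and $x\in[x_1-1,x_1]$.

Near a compact part of the positive real $\zeta$-axis, we have $\varepsilon\to0$ and $L\to1-e^{-\zeta}$. So the trial step with $\gamma=\gamma_0$ converges uniformly to a continuous map. On the axis this map is
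$$x\mapsto x-\gamma_0\frac{1-e^{-x}}{2-e^{-x}}=x-\gamma_0\frac{g'(x)}{g''(x)},\qquad g(x)=\tfrac12(e^x-1)^2.$$
It sends each $x>0$ into $(0,x)$. Since $g'''>0$ on $(0,\infty)$, it lowers $g$ by at least $\gamma_0g'^2/(2g'')$, so Armijo's condition holds strictly. The iterates of $[x_1-1,x_1]$ enter $(0,r_0)$ within a bounded number of steps. For large $n$, the true orbit therefore enters $\{|\zeta|<r_0\}$, and part 1 applies. ∎

We now follow a large circle from infinity down to the layer where $\rho$ has order 1.

**Lemma 3.5.** *Let $\tau\le1$, and let $\rho_0>0$ be small. For $R\ge n$, let $z_k(\alpha)$ be the orbit of the point of angle $\alpha$ on the circle of radius $R$ about the centroid of the roots. For every $j$ there are $\alpha_*$ and $k$ such that $z_k(\alpha_*)$ satisfies*
$$\rho_0\le\rho\le2\rho_0,\qquad|y-2\pi j|\le C.$$
*For each fixed $M$, the coordinates of $z_k(\alpha)$ are Lipschitz on $|\alpha-\alpha_*|\le M/n$, and almost everywhere on this interval*
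$$
\frac1n\frac{dx}{d\alpha}=o(1),\qquad\Big|\frac{m_D(\varphi_j)}n\frac{dy}{d\alpha}-1\Big|\le C\rho_0+o(1).
$$
*The constant $C$ does not depend on $\rho_0$, and the estimates are uniform in $R$ and $j$.*

*Proof.* On $\{\rho\le2\rho_0\}$, Lemma 3.3 gives $nN'=p+O(\rho+q^n)$. Hence $1-|L|\asymp1/n$. If $\tau<1$, then $\sigma$ is exponentially small. If $\tau=1$, then $\delta_0\ge\kappa$. In both cases $l=0$ passes the test, and $b>|L|$. By parts 1 and 5 of Lemma 3.2, $\gamma_0$ is accepted. So $T$ is locally Lipschitz in this region.

**Step 1: far from the roots.** Place the origin at the centroid, write $z=re^{i\psi}$, and suppose $r\ge\sqrt n$. Let $O_1(r^{-2})$ denote a function $E$ with $|E|+r|\nabla E|\le Cr^{-2}$. Expanding $P_n'/P_n=\sum_j(z-z_j^*)^{-1}$ gives
$$nN=z(1+O_1(r^{-2})),\qquad nN'=1+O_1(r^{-2}).$$
If $\tau=1$, then $n\varepsilon=D|nN|$. If $\tau<1$, then $n\varepsilon=O_1(r^{-2})$, by Lemma 3.3 and the bound $r|\nabla\log\sigma|=O(n)$. Lemma 3.2(1) now yields
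$$w=\frac{z\,(1+O_1(r^{-2}))}{2n-1+Dr}.$$
So at each point $T$ agrees with one of two smooth maps of the form
$$z\mapsto z-\gamma_0S(r)e^{i\psi}(1+O_1(r^{-2})).$$
Here $S=r/(2n-1+Dr)$, or $S=1$ when the normalisation is active. In both cases $0\le S'\le1$ and $S/r=O(1/n)$.

Let dots denote $\alpha$-derivatives. The chain rule gives, almost everywhere,
$$
|\dot r_{k+1}|\le|\dot r_k|+\frac{CS}{r_k^2}\Big(\frac{|\dot r_k|}{r_k}+|\dot\psi_k|\Big),\qquad
|\dot\psi_{k+1}-\dot\psi_k|\le\frac{CS}{r_k^3}\Big(\frac{|\dot r_k|}{r_k}+|\dot\psi_k|\Big).
$$
Since $r_k-r_{k+1}\asymp S$, the sum of $S/r_k^2$ along an orbit is $O(n^{-1/2})$. Initially $(\dot r,\dot\psi)=(0,1)$. Hence $|\dot r_k|+|\dot\psi_k-1|=O(n^{-1/2})$ throughout.

Stop when the curve $z_k(\cdot)$ first meets $\{r<2\sqrt n\}$. The whole curve then lies in $\{\sqrt n\le r\le3\sqrt n\}$. On it, $\dot t=o(1)$ and $\dot\theta_D=1+o(1)$.

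**Step 2: down to the layer.** Now suppose $e^t\le4\sqrt n/c$ and $\rho\le2\rho_0$. Take gradients with respect to $\lambda$. The term $ne^{-\zeta}$ has size $\rho$ and gradient $O(n\rho)$. Both $\varepsilon$ and $\nabla\varepsilon$ are $O(n^{-1/2})$. Lemmas 3.2(1) and 3.3 therefore give
$$|\beta+v_D|\le C(\rho+q^n),\qquad|\nabla(\beta+v_D)|\le C(n\rho+q^n),$$
and
$$\frac{2nw}V=(1-i\beta)(1+E_1),\qquad|E_1|\le Cn^{-1/2},\quad|\nabla E_1|\le C(n^{-1/2}+\rho).$$
In particular $\widehat w=w$. A displacement $Vs$ of $z$ changes $\lambda$ by $s+s^2H(\lambda,s)$, where $H$ and its first derivatives are uniformly bounded for small $s$. Thus
$$
\lambda\circ T-\lambda=-\frac an(1-i\beta)+E_2,\qquad|E_2|\le Cn^{-3/2},\quad|\nabla E_2|\le C(n^{-3/2}+\rho n^{-1/2}).
$$

Since $\beta$ is real, each step lowers $x$ by $a+o(1)$, and
$$|\nabla(t\circ T-t)|\le C(n^{-3/2}+\rho n^{-1/2}).\tag{4}$$
By (2), the displacement $-\frac an(1+iv_D)$ changes $\theta_D$ by $O(n^{-2})$ in the $C^1$ norm. Adding the errors above gives
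$$|\nabla(\theta_D\circ T-\theta_D)|\le C(n^{-3/2}+\rho).\tag{5}$$

An orbit makes $O(n\log n)$ steps in this region. The values of $\rho$ along it grow geometrically, so they sum to $O(\rho_0)$. Hence the right side of (4) sums to $o(1)$, and that of (5) sums to $O(\rho_0)+o(1)$. The coordinates $(t,\theta_D)$ are uniformly bi-Lipschitz to $(t,\varphi)$. Multiplying the derivative matrices, we find that as long as $\rho\le2\rho_0$,
$$\dot t=o(1),\qquad\dot\theta_D=1+O(\rho_0)+o(1).\tag{6}$$

**Step 3: aiming at a root.** Let $k(\alpha)$ be the first time at which $\rho>\rho_0$. At that time $\rho\le e^{a+o(1)}\rho_0\le1.7\rho_0$. Let $Y(\alpha)$ be the value of $y$ then, where $y$ is lifted to $\mathbb R$ along the initial circle and along each orbit. We have $Y(\alpha+2\pi)=Y(\alpha)+2\pi n$.

Locally $k(\alpha)$ varies by at most 1, and one step changes $y$ by $O(1)$. So the local oscillation of $Y$ is bounded by a constant $C$. Hence $|Y(\alpha_*)-2\pi j|\le C$ for some $\alpha_*$. Put $k=k(\alpha_*)$.

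By (6), the coordinate $x$ of $z_k(\alpha)$ varies by $o(1)$ on $|\alpha-\alpha_*|\le M/n$, as long as $\rho<2\rho_0$. By continuity, this inequality persists on the whole interval. There $t=o(1)$ and $\varphi=\varphi_j+o(1)$, so $\dot\theta_D=m_D(\varphi_j)\dot\varphi+o(1)$. The lemma now follows from (6). ∎

### 3.4. Proof of Theorem 1.1

The basins are disjoint Borel sets, and $\sum_j\nu_j=1+o(1)$. So the statement about unions follows by applying the lower bound to $I$ and to its complement. It remains to prove the lower bound.

**Cases 1 and 2.** Densities do not depend on the centre of the discs. By (3), it suffices to show that $B_j$ occupies a proportion at least $(1-o(1))m_D(\varphi_j)/n$ of every circle in Lemma 3.5.

Suppose instead that, for some $\eta>0$, the proportion is at most $(1-\eta)m_D(\varphi_j)/n$ along a sequence of triples $(n,j,R)$ with $n\to\infty$. Apply Lemma 3.5 with a small $\rho_0$, and put $\alpha=\alpha_*+s\,m_D(\varphi_j)/n$. By the Arzelà–Ascoli theorem, we may pass to a subsequence such that:

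- $\varphi_j$ tends to some $\varphi_*$;
- the coordinate $\rho$ of $z_k(\alpha)$ tends to a constant $\rho_*>0$, locally uniformly in $s$;
- the coordinate $y-2\pi j$ tends locally uniformly to an increasing homeomorphism $Y_*(s)$ of $\mathbb R$, with Lipschitz constant at most $1+C\rho_0$.

Let $p_*$ and $V_*$ be the values of $p$ and $V$ at $\omega=e^{i\varphi_*}$. Put $\sigma_*=0$ if $\tau<1$, and $\sigma_*=|V_*|$ if $\tau=1$. From now on we write $y$ for $y-2\pi j$. When $y$ and $\log\rho$ stay bounded, Lemma 3.3 gives
$$nN'\to p_*+\rho e^{-iy},\qquad n\sigma\to\sigma_*.$$
For the shift $\delta_l$ we therefore have $b+|L|\to2$ and
$$n(b-|L|)\to\Lambda_l:=\operatorname{Re}p_*+\delta_l\sigma_*+\rho\cos y.$$

For given $\rho$, call $y$ exceptional if some $|\Lambda_l|$ equals 0 or $\kappa\sigma_*$. The exceptional points form a discrete set. Away from it, parts 2 and 5 of Lemma 3.2 show that $\gamma_0$ is accepted, and that $T$ converges locally uniformly to
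$$
(\rho,y)\mapsto\Big(e^a\rho,\ \ y+a\,\frac{\operatorname{Im}p_*-\rho\sin y}{|\Lambda_l|}\Big).\tag{7}
$$
Here $l$ is the first index with $|\Lambda_l|\ge\kappa\sigma_*$.

Start (7) from $\rho_*$. After dividing numerator and denominator by $\rho$, the successive maps of $y$ have the form treated in Lemma 5.1 of the appendix. By that lemma, almost every initial $y$ has an orbit that avoids the exceptional points and converges to a multiple of $2\pi$. Let $E$ be the set of such initial points with limit 0. The maps commute with translation by $2\pi$. So the translates of $E$ by $2\pi\mathbb Z$ partition $\mathbb R$ up to a null set, and $E$ has measure exactly $2\pi$.

Suppose $Y_*(s)\in E$. After finitely many steps, the limit orbit has $|y|<1/2$ and $\rho>\rho_1$. For large $n$ the same holds for the true orbit, which then converges to $z_j^*$ by Lemma 3.4(2). The set $Y_*^{-1}(E)$ has measure at least $2\pi/(1+C\rho_0)$. By Fatou's lemma, the proportion of the circle lying in $B_j$ is at least
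$$\frac{1-o(1)}{1+C\rho_0}\cdot\frac{m_D(\varphi_j)}n.$$
For small $\rho_0$, this is a contradiction.

**Case 3.** Fix $0<\eta<1$. On the strip $|y-2\pi j|<\pi$, use the coordinate $\xi=e^\zeta-1$. Let
$$\Sigma=\{|\arg\xi|\le\pi-\eta,\ |\xi|\ge r_0/2\}.$$
On $\Sigma$ we have $e^x=|1+\xi|\ge\sin\eta$ and $e^x\asymp|\xi|$. By Lemma 3.3, $N'$ is bounded near $\Sigma$, and $\sigma\ge q^{-n}|\xi|^{\tau-1}$.

By parts 3 and 5 of Lemma 3.2, whichever $\gamma$ is selected, a step from $\Sigma$ changes $\log P_n$ by $o(1)$, and
$$|\Delta\arg P_n|\le Cq^n|\xi|^{1-\tau}\,\big|\Delta\log|P_n|\big|.$$
Now $\log P_n=n\ell+\log\xi+O(q^n)$, and $|P_n|$ decreases. Since $\tau>1$, comparison with $\int e^{(1-\tau)s}ds$ shows that $\arg P_n$ changes by $O(q^n)$ in total. The same then holds for $\arg\xi$.

So an orbit starting in $\Sigma$ with $|\arg\xi|\le\pi-2\eta$ can leave $\Sigma$ only by entering $\{|\xi|<r_0/2\}$. It does leave, by Lemma 3.1. It then converges to $z_j^*$, by Lemma 3.4(1). These initial points form a set of density $(1-2\eta/\pi)/n$, and $\eta$ is arbitrary. ∎

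## 4. Examples and Conclusions

### 4.1. Some examples

**An ellipse.** Take $z_j^*=A\cos\varphi_j+iB\sin\varphi_j$, with $A\ge B>0$ and $A+B>2$, and take $P_n$ monic. Then
$$m_0(\varphi)=\frac{AB}{A^2\sin^2\varphi+B^2\cos^2\varphi}.$$
Let $A=10$ and $B=1$, and consider the fifth of the roots nearest to the ends of the major axis. For $\tau<1$, the limiting density of their basins is $\frac2\pi\arctan(10\tan\frac\pi{10})\approx0.81$. For $\tau>1$ it is $0.2$. By (2), $m_D\to m_0$ as $D\to0$ and $m_D\to1$ as $D\to\infty$, so the laws at $\tau=1$ connect these two values.

**Segments and polygons.** The Chebyshev polynomials satisfy the hypotheses of Theorem 1.2(2) with $K=[-1,1]$. For $\tau<1$, the limiting law of arrival is carried by the two endpoints, although the roots fill the interval. For a convex polygon $K$, it is carried by the vertices, with weights proportional to the exterior angles.

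**Hermite polynomials.** Rescale them to be monic, with roots filling $[-4,4]$ according to the semicircle law. Then $U\ge\log2-\frac12>0$. The function $V$ of Section 3.2 satisfies $z=V+4/V$ and $|V|>2$, so $\operatorname{Re}V'>0$. By Theorem 1.2(1), for $\tau<1$ an orbit coming from the direction $\theta$ arrives near $4\cos\theta$. The law of arrival is therefore the arcsine law. This is neither the law of the roots nor the Voronoi law, so the Green function hypothesis in Theorem 1.2(2) cannot be dropped.

### 4.2. Conclusions

The exponent $\tau$ enters [7] through the convergence proofs, and the experiments there showed little difference between its values. In high degree it decides which roots are found. For the polynomials of Theorem 1.1, distant random starts with $\tau<1$ favour the roots at which the convex hull turns most sharply, while $\tau>1$ samples the roots evenly.

**Future theoretical considerations:** We have not treated $\tau=1$ with $\delta_0<\kappa$, where the selected shift can change far from the roots. We have also not treated non-convex curves. Finally, Theorem 1.2 locates only the first approach to $K$, and it would be interesting to know, in that generality, whether the limiting root is usually nearby.

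## 5. Appendix: The dynamics in the boundary layer

**Lemma 5.1.** *Let $0<a\le1/2$, and for $k\ge0$ let*
$$F_k(y)=y-a\,\frac{\sin y-e_k}{|\cos y+c_k(y)|}.$$
*Assume that $e_k\to0$, and that the $c_k$ are $2\pi$-periodic step functions, each with at most three values, tending uniformly to 0. Assume also that $c_k$ equals a constant $c_k^0$ outside $\{|\cos y|\le s_k\}$, where $s_k\to0$.*

*Then preimages of null sets under each $F_k$ are null. For almost every $y_0$, the sequence $y_{k+1}=F_k(y_k)$ is well defined and converges to a multiple of $2\pi$.*

*Proof.* On each interval where $c_k$ is constant and the denominator does not vanish, $F_k$ is the identity plus a periodic meromorphic function. So it is analytic and nonconstant there. This proves the first claim. It also allows us to discard finitely many maps, so we assume that $k$ is large.

**A trap.** Define $y_*\in(0,\pi/2)$ by $a\tan y_*=\frac32y_*$. Since $\tan y_*/y_*\ge3$, we have $y_*>1.3$. On $I=[-y_*,y_*]$, the maps $F_k$ converge uniformly to $y-a\tan y$, and $|y-a\tan y|\le(1-a)|y|$. So $F_k(I)\subset I$, and orbits in $I$ tend to 0. It remains to show that almost every orbit enters $I+2\pi\mathbb Z$.

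Let $J=[y_*,2\pi-y_*]$. For $y'\in J$, put
$$\mathcal L_k(y')=\sum\frac1{|F_k'(y)|}.$$
The sum is over those $y\in J$, other than jump points of $c_k$, for which $F_k(y)=y'+2\pi m$ with $m\in\mathbb Z$. We will show that $\mathcal L_k\le q$ for a constant $q<1$.

By change of variables, this bound gives, for every measurable $E\subset J$,
$$|\{y\in J:F_k(y)\in E+2\pi\mathbb Z\}|\le q|E|.$$
On iterating, we see that the points which stay in $J+2\pi\mathbb Z$ forever form a null set, as required.

**The derivative.** Let $d=|F_k(y)-y|$. For constants $e,c\to0$,
$$\frac d{dy}\,\frac{\sin y-e}{\cos y+c}=\frac{1+o(1)}{(\cos y+c)^2},\qquad(\sin y-e)^2+(\cos y+c)^2=1+o(1).$$
Hence, uniformly in $y$,
$$F_k'(y)=1\pm(1+o(1))\,(a+d^2/a),\tag{8}$$
with the plus sign where $\cos y+c_k<0$.

The points of $J$ with $c_k\ne c_k^0$ lie on at most eight monotone branches of the maps obtained by holding $c_k$ constant. On these branches $d\to\infty$ uniformly. Each branch has at most one solution for each $m$, and that solution satisfies $d\ge2\pi(|m|-1)$. By (8), these points contribute $o(1)$ to $\mathcal L_k$. So it suffices to bound the sum when $c_k\equiv c_k^0$.

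**Counting preimages.** The two poles now divide $J$ into three intervals. On the middle one, $F_k$ is increasing. On the outer ones, $d$ increases towards the pole, so $d\ge\frac32y_*-o(1)>1.9$, and $F_k$ is decreasing by (8). It follows that $F_k<0$ on the left interval and $F_k>2\pi$ on the right one.

For $m=0$ there is therefore at most one solution. It lies in the middle interval and contributes at most $1/(1+a)+o(1)$.

For each $m\ne0$ there are at most two solutions. They satisfy
$$d\ge y'+y_*+2\pi(m-1)\ \ (m\ge1),\qquad d\ge(2\pi-y')+y_*+2\pi(|m|-1)\ \ (m\le-1).$$
One of $y'$ and $2\pi-y'$ is at least $\pi$, and the other is at least $y_*$. By (8) and the inequality $a(1-a)\le\frac14$, each of these solutions contributes at most $(1+o(1))\,a/(d^2-\frac14)$. Their total contribution is thus at most $(1+o(1))\,a$ times
$$
2\sum_{l\ge0}\Big(\frac1{(2.6+2\pi l)^2-\frac14}+\frac1{(4.4+2\pi l)^2-\frac14}\Big)\le2\Big(\frac1{6.51}+\frac1{19.11}+\frac2{24}\Big)<0.6.
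$$
Here we used $\sum_{l\ge1}(2\pi l)^{-2}=1/24$. Since $a\le1/2$, we conclude that
$$\mathcal L_k\le\frac1{1+a}+0.6a+o(1)\le1-\frac a{15}+o(1).\qquad∎$$

## References

[1] F. H. Branin, *Widely convergent method for finding multiple solutions of simultaneous nonlinear equations*, IBM J. Res. Develop. 16 (1972), 504–522.

[2] J. E. Fornæss, M. Hu and T. T. Truong, *Backtracking New Q-Newton's method for finding roots of meromorphic functions in 1 complex variable: Global convergence, and local stable/unstable curves*, arXiv:2412.02476.

[3] J. E. Fornæss, M. Hu, T. T. Truong and T. Watanabe, *Backtracking New Q-Newton's method, Schröder's theorem, and linear conjugacy*, arXiv:2312.12166.

[4] J. E. Fornæss, M. Hu, T. T. Truong and T. Watanabe, *Backtracking New Q-Newton's method, Newton's flow, Voronoi's diagram and stochastic root finding*, arXiv:2401.01393.

[5] J. Hubbard, D. Schleicher and S. Sutherland, *How to find all roots of complex polynomials by Newton's method*, Invent. Math. 146 (2001), 1–33.

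[6] Ch. Pommerenke, *Univalent Functions*, Vandenhoeck & Ruprecht, Göttingen, 1975.

[7] T. T. Truong, *Backtracking New Q-Newton's method: a good algorithm for optimization and solving systems of equations*, arXiv:2209.05378.

[8] T. T. Truong, T. D. To, H.-T. Nguyen, T. H. Nguyen, H. P. Nguyen and M. Helmy, *A fast and simple modification of Newton's method helping to avoid saddle points*, arXiv:2006.01512.
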